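# Fractional resampling and the iterated bootstrap in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated bootstrap reduces the bias of a plug-in estimator using only evaluations of the target functional. Its theory relies on a small parameter, such as the ratio of dimension to sample size, of which each iteration gains a power. This work asks what the iteration does when no such parameter exists. It studies the regularized inverse $(I+\Sigma)^{-1}$ of the mean of a random positive semidefinite matrix, with dimension proportional to the sample size. For $\|\Sigma\|<1$ and every distribution with leverage at most $\gamma$, it bounds the limiting bias after $k$ iterations by $O((\log k)^{-1/\gamma})$. For sample covariance matrices it shows that this rate is exact and computes the constant. It also shows that the iteration can diverge when $\|\Sigma\|$ is large. Finally, it constructs a nonstationary bootstrap whose limiting bias decays as a power of $k$.

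## 1. Introduction and overview

### 1.1. Background: The bootstrap and inversion bias

**Inverting the mean of a random matrix.** Ridge regression, sketching and subsampled Newton methods require $(I+\Sigma)^{-1}$, where $\Sigma$ is the mean of a random positive semidefinite $d\times d$ matrix $A$. Replacing $\Sigma$ by an average of $N$ samples systematically overestimates this inverse [5].

**The iterated bootstrap** corrects such biases by resampling the data, resampling the resamples, and combining the resulting plug-in estimates [8]. It is a Neumann series for the inverse of the resampling operator $\mathcal S$ [10, 12]. Schäfer [16] identifies this inverse with Möbius inversion on the partition lattice. He deduces that the bias for $\operatorname{tr}(I+\Sigma)^{-1}$ can be made superalgebraically small in $N$, provided that $\|A\|\le\sigma<1$ almost surely. For $A=xx^T$, this hypothesis forces $\operatorname{tr}\Sigma<1$.

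**Growing dimension.** Koltchinskii [12] treats functionals of Gaussian covariances, and Liu and Schäfer [14] treat ridge regression under Gaussian sketching. Their bias bounds are powers of a dimension parameter divided by $N$, so they require this ratio to be small. When $d$ is proportional to $N$, the ordinary bootstrap is inconsistent in several senses [3, 6].

### 1.2. This work: Bias correction without a small parameter

**The question.** If $d$ is proportional to $N$, every round of resampling changes the spectrum by an amount of order one, and an iteration no longer gains a power of $N$. *Does the iterated bootstrap still converge to the right answer?* We are not aware of earlier work on this question.

**Convergence and its exact rate.** Suppose that $\|\Sigma\|\le\sigma<1$ and $A\preceq\gamma N(I+\Sigma)$ almost surely. The leverage bound $\gamma$ is an arbitrary constant, so $\|A\|$ may be of order $N$. With no other assumption, Theorem 5.2 bounds the bias after $k$ iterations, in operator norm, by
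$$C(\log k)^{-1/\gamma}+(k+1)2^kN^{-1/2}.$$
For sample covariance matrices, Theorem 5.5 shows that the limiting bias is asymptotic to an explicit multiple of
$$(\log k)^{-N/d_{\mathrm{eff}}},\qquad d_{\mathrm{eff}}=\operatorname{tr}\Sigma(I+\Sigma)^{-1}.$$

**Divergence and acceleration.** A bound on $\|\Sigma\|$ is necessary. For $\Sigma=\sigma I$ with $\sigma$ large, the limiting bias is unbounded in $k$, whatever the ratio $d/N$ (Theorem 5.6). For $\sigma<1$, other step sizes improve the rate to $k^{-\kappa/\gamma}$ for any $\kappa<1-\frac4\pi\arctan\sqrt\sigma$ (Theorem 5.3).

**Resampling a complex number of times.** The bootstrap extrapolates $t\mapsto\mathcal S^tF$ from $t=1,\dots,k+1$ to $t=0$, much as simulation-extrapolation does with added noise [4]. Such an extrapolation converges if the sequence has a bounded holomorphic continuation to a sector wider than a half-plane, with enough regularity at the vertex. After Poissonization, we construct this continuation by fractional iteration of $1-e^{-x}$. At complex times the resampling weights have no probability distribution. Our main tool is a dimension-free matrix Bennett inequality that remains valid for them.

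## 2. The bootstrap as a branching process

**Notation.** Let $X^0$ be the law of $A$, and let $X^{t+1}$ be the empirical distribution of $N$ independent draws from $X^t$. Thus $X^1$ is the data. We consider
$$F(X)=\big(I+\mathbb E_{A\sim X}[A]\big)^{-1},\qquad \bar F=d^{-1}\operatorname{tr}F .$$
Throughout, $n=k+1$ and $\|\cdot\|$ is the operator norm. The $k$-times iterated bootstrap is
$$[\mathcal B^kF](X^1)=\mathbb E\Big[\sum_{t=1}^{n}(-1)^{t+1}\binom nt F(X^t)\,\Big|\,X^1\Big].\tag{2.1}$$

**Poisson weights.** As in [3], we replace multinomial weights by Poisson weights. Let $W_1=1$, and given $W_t$ let $W_{t+1}$ be Poisson with mean $W_t$. Then $\mathbb EW_t=1$, $\mathbb EW_t^2=t$, and
$$\mathbb E e^{-xW_t}=1-g_t(x),\tag{2.2}$$
where $g_t$ is the $t$-th iterate of $g(x)=1-e^{-x}$. Take independent copies $W_{t,i}$ of $W_t$ and $A_i$ of $A$, and an independent Poisson variable $N'$ with mean $N$. Define
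$$M_t=\frac1N\sum_{i\le N'}W_{t,i}A_i,\qquad M_t'=\frac1N\sum_{i\le N}W_{t,i}A_i .$$

**Lemma 2.1.** *We have $\|\mathbb EF(X^t)-\mathbb E(I+M_t)^{-1}\|\le t\|\Sigma\|/\sqrt N$. If $A$ has rank at most one, then under a suitable coupling*
$$\mathbb E\big|\bar F(X^t)-d^{-1}\operatorname{tr}(I+M_t')^{-1}\big|\le \frac{t\sqrt N}d,\qquad \mathbb E\big|\bar F(X^t)-\mathbb E\bar F(X^t)\big|\le\frac{(2t+1)\sqrt N}{d}.$$

*Proof.* The mean of $X^t$ is $N^{-1}\sum_iw^t_iA_i$, where $w^{t+1}$ counts $N$ draws with probabilities $w^t/N$. Using a Poisson number of draws with mean $N$ makes the counts independent Poisson variables with means $w_i^t$. It changes them by at most $\sqrt N$ in expected $\ell^1$ norm. Two Poisson variables can be coupled so that their expected distance is the distance of their means. By induction, $w^t$ can be coupled with the weights of $M_t$, or of $M'_t$, at expected $\ell^1$ distance at most $t\sqrt N$, independently of the $A_i$.

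Fix all weights except the $i$-th, and let $R(z)$ be the regularized inverse when that weight is $z$. It is decreasing and convex in the semidefinite order. Hence, for $z\ge0$,
$$0\preceq R(z)-R(z+1)\preceq -R'(0)=R(0)A_iR(0)/N .$$
Since $R(0)$ is independent of $A_i$, the expectation of the right side has norm at most $\|\Sigma\|/N$. This proves the first claim.

In the rank-one case, interlacing shows that changing one summand changes the trace of the regularized inverse by at most one. This gives the second claim. By the Efron–Stein inequality, it also bounds the variance of $\operatorname{tr}(I+M_t')^{-1}$ by $N$, which gives the third. ∎

## 3. Fractional resampling

**Conjugating $g$ to a shift.** The function $\psi$ below is classical. It is an affine image of the regular super-exponential to base $e^{1/e}$ [18], and its inverse generates the invariant measure of the branching process $W_t$ [11]. We derive the representation we need from two facts on Stieltjes functions [17, Chapters 2 and 7]. They are the nonnegative functions on $(0,\infty)$ that extend holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonpositive imaginary part on the upper half-plane. They are also closed under pointwise limits.

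**Lemma 3.1.** *There is a positive measure $\rho$ on $[0,\infty)$ such that*
$$\psi(y)=\int\frac{\rho(dr)}{y+r}$$
*is a decreasing bijection of $(0,\infty)$ with $\psi(1)=1$ and $\psi(y+1)=g(\psi(y))$.*

*Proof.* In the coordinate $u=2/x$, the map $g$ becomes $G(u)=1+\coth(1/u)$, with $G(0)=2$. For $u>0$ we have $G(u)\ge u+1$ and $0<G'(u)<1$. As $u\to\infty$, we have $G(u)-u\to1$ and $G'(u)=1-O(u^{-2})$. Therefore
$$J_l(u):=G^l(u)-G^l(0)=\int_0^u\prod_{j<l}G'(G^j(z))\,dz$$
decreases to a continuous, strictly increasing function $J$ with $J(0)=0$ and $J(G(u))=J(u)+1$. Set $\psi=2/J^{-1}$. It is a decreasing bijection with the stated normalization and functional equation.

With $g^{-1}(z)=-\log(1-z)$, the function $\psi$ is the pointwise limit of
$$2/J_l^{-1}(y)=(g^{-1})^{l}\big(2/(G^l(0)+y)\big).$$
These are Stieltjes functions because $g^{-1}$ preserves the lower half-plane. So $\psi$ is one too, and it has no constant term because $\psi(\infty)=0$. ∎

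The functional equation gives $e^{-\psi(y)}=\psi(1)-\psi(1+y)$, that is,
$$\psi(y)=-\log y-\chi(y),\qquad \chi(y)=\log\int\frac{\rho(dr)}{(1+r)(1+r+y)}.\tag{3.1}$$
On $\operatorname{Re}y>-1$, the function $\chi$ is holomorphic with $|\operatorname{Im}\chi|<\pi/2$. Hence $\chi'$ is bounded on $\operatorname{Re}y\ge-1/2$. On $[0,\infty)$ it is nonpositive and decreasing, so
$$e^{-\psi(y)}\le y,\qquad |\psi'(y)|\le 1/y\qquad(y>0).\tag{3.2}$$
We write $c_*=e^{\chi(0)}=-\psi'(1)$. Numerically, $c_*\approx0.61$.

**Complex times.** Let $\alpha=\psi^{-1}$, so that $\alpha(x)\ge e^{-x}$. For $x>0$ define
$$g_\tau(x)=\psi(\alpha(x)+\tau),\qquad c_\tau(x)=-g_\tau''(x).$$
This extends the iterates $g_t$. We have $c_0=0$, and (2.2) gives $c_t(x)=\mathbb E[W_t^2e^{-xW_t}]$ for integers $t\ge1$.

**Lemma 3.2.** *Let $0<x_0\le\infty$. The map $\tau\mapsto c_\tau\in L^1(0,x_0)$ is holomorphic on $\mathbb C\setminus(-\infty,-e^{-x_0}]$. On this set, $g_\tau(0+)=0$, $g_\tau'(0+)=1$, and*
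$$\int_0^{x_0}|c_\tau(x)|\,dx\le\int_0^{e^{x_0}}\frac{2|\tau|\,dz}{|1+\tau z|^3}.\tag{3.3}$$
*In particular, $\int_0^\infty|c_\tau|\le\sec^2(\theta/2)$ whenever $|\arg\tau|\le\theta<\pi$.*

*Proof.* Put $y=\alpha(x)$, and let $R_y$ have law proportional to $(y+r)^{-2}\rho(dr)$. Then
$$g_\tau'(x)=\frac{\psi'(y+\tau)}{\psi'(y)}=\mathbb E(1+\tau Z_y)^{-2},\qquad Z_y=\frac1{y+R_y}\le\frac1y\le e^x .$$
The limits at $x=0$ follow by letting $y\to\infty$.

For $y'>y$, the likelihood ratio of $R_{y'}$ to $R_y$ is proportional to $((y+r)/(y'+r))^2$, which increases with $r$. Under the quantile coupling, $R_y$ is therefore nondecreasing in $y$, and $Z_y$ is monotone. The total variation of $g_\tau'$ on $(0,x_0)$ is thus at most the length of the curve $z\mapsto(1+\tau z)^{-2}$, $0<z<e^{x_0}$. This is (3.3). For $x_0=\infty$, its right side equals $2/(1+\cos\arg\tau)$.

Finally, $c_\tau$ is pointwise holomorphic in $\tau$ and locally bounded in $L^1$. By Cauchy's formula and Fubini's theorem, it is holomorphic as a map into $L^1$. ∎

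## 4. A matrix Bennett inequality for complex weights

**Averaging without a probability measure.** Matrix Bennett inequalities are usually proved through Jensen's inequality and the semidefinite order [19]. Neither is available for complex weights, so we use an energy estimate.

Let $0\preceq B_1,\dots,B_\ell\preceq\gamma I$. For $u\ge0$ and $w\in\mathbb C^\ell$,
$$\Big\|\exp\Big(-u\sum_jw_jB_j\Big)\Big\|\le\exp\Big(\gamma u\sum_j(-\operatorname{Re}w_j)_+\Big).$$
By the Paley–Wiener–Schwartz theorem [9, Theorem 7.3.1], there is a matrix-valued distribution $\mathcal W_u$, supported in $[0,\gamma u]^\ell$, with
$$\langle\mathcal W_u,e^{-w\cdot x}\rangle=\exp\Big(-u\sum_jw_jB_j\Big).$$
This is the Weyl functional calculus [1]. Averaging over independent weights $w_j$ with Laplace transform $f$ gives $\langle\mathcal W_u,f^{\otimes\ell}\rangle$. This pairing makes sense for every smooth $f$.

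**Lemma 4.1.** *Let $f:\mathbb R\to\mathbb C$ be smooth with $f(0)=1$. Suppose that $f'(x)=\int_0^xm(y)f(x-y)\,dy$ for $x\ge0$, where $m$ is continuous. With $L(x)=\int_0^x|m|$,*
$$\|\langle\mathcal W_T,f^{\otimes\ell}\rangle\|\le\exp\Big(\Big\|\sum_jB_j\Big\|\int_0^TL(\gamma u)\,du\Big).$$

*Proof.* Let $f_\delta(x)$ be the average of $(f\mathbf 1_{[0,\infty)})(x+z)$ against a smooth probability density for $z$ supported in $[\delta/2,\delta]$. Then $f_\delta$ is smooth, vanishes for $x\le-\delta$, and satisfies
$$f_\delta'(x)=\int_0^\infty m(y)f_\delta(x-y)\,dy\qquad(x>-\delta/2).$$
For $x>-\delta/2$ it coincides with a mollification of $f$ itself. Hence $\langle\mathcal W_T,f_\delta^{\otimes\ell}\rangle\to\langle\mathcal W_T,f^{\otimes\ell}\rangle$ as $\delta\to0$.

Fix a unit vector $\xi$ and set $U(u,x)=\langle\mathcal W_u,f_\delta^{\otimes\ell}(x+\cdot)\rangle\xi$. This function is smooth and solves
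$$\partial_uU=\sum_jB_j\partial_jU .$$
Indeed, the equation holds for exponentials by definition, and for smooth data by cutoff and Fourier inversion. The support of $\mathcal W_u$ gives two more properties. First, $U$ vanishes if some $x_j<-\gamma u-\delta$. Second,
$$\partial_jU(u,x)=\int_0^{\gamma u+\delta}m(y)\,U(u,x-ye_j)\,dy\qquad\text{when }x_j=0.\tag{4.1}$$

We use a time-dependent version of the Lyapunov–Krasovskii energy for delay equations. On $[0,\infty)$, let $\Lambda_u$ be a unit mass at zero plus the density
$$r_u(y)=L(y+\gamma(T-u))-L(y).$$
Define
$$\mathcal E(u)=\int|U(u,-y)|^2\,\Lambda_u^{\otimes\ell}(dy).$$
Since $\partial_u|U|^2=\sum_j\partial_j\langle U,B_jU\rangle$, the derivative $\mathcal E'(u)$ is a sum of one term for each coordinate.

Fix $j$ and all other coordinates. Let $V(y)$ be the value of $U$ at $x_j=-y$, and put $e(y)=\langle V(y),B_jV(y)\rangle$. Before integration over the other coordinates, the $j$-th term is
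$$-e'(0)-\int_0^\infty e'r_u\,dy-\gamma\int_0^\infty|V(y)|^2\,|m(y+\gamma(T-u))|\,dy.\tag{4.2}$$
By (4.1) and the inequality $2|\langle V(0),B_jV(y)\rangle|\le e(0)+e(y)$,
$$-e'(0)\le L(\gamma u+\delta)\,e(0)+\int_0^\infty|m|\,e\,dy .$$
Integration by parts gives
$$-\int_0^\infty e'r_u\,dy=L(\gamma(T-u))\,e(0)+\int_0^\infty e(y)\big(|m(y+\gamma(T-u))|-|m(y)|\big)\,dy .$$
Since $e\le\gamma|V|^2$, the expression (4.2) is at most $[L(\gamma u+\delta)+L(\gamma(T-u))]\,e(0)$. We bound $e(0)$ by $\int e\,d\Lambda_u$, integrate over the other coordinates, and sum over $j$. This yields
$$\mathcal E'(u)\le\big[L(\gamma u+\delta)+L(\gamma(T-u))\big]\Big\|\sum_jB_j\Big\|\,\mathcal E(u).$$
Now $\mathcal E(T)=|U(T,0)|^2$, and $\mathcal E(0)\to1$ as $\delta\to0$. Grönwall's inequality completes the proof. ∎

**Poisson sums.** Let $B$ be a random matrix with $0\preceq B\preceq\gamma I$ and $\|N\,\mathbb EB\|\le v$. Let $\nu=(\nu_w)_{w\ge1}$ be a nonnegative sequence with $\sum w^2\nu_w<\infty$. Take a Poisson process $(w_j,B_j)$ with intensity $N\nu\otimes\operatorname{law}(B)$, and set
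$$Y_\nu=\sum_jw_jB_j-\mathbb E\sum_jw_jB_j,\qquad c^\nu(x)=\sum_w\nu_ww^2e^{-wx}.$$

**Theorem 4.2.** *For every $T>0$ there is a holomorphic map $\mathcal M_T:L^1((0,\gamma T);\mathbb C)\to\mathbb C^{d\times d}$ such that $\mathcal M_T(c^\nu)=\mathbb Ee^{-TY_\nu}$ for all such $\nu$, and such that for every $c$*
$$\|\mathcal M_T(c)\|\le\exp\Big(\frac v\gamma\int_0^{\gamma T}\!\!\int_0^x|c(y)|\,dy\,dx\Big).\tag{4.3}$$

*Proof.* For finitely supported complex $\nu$, and independent copies $B_j$ of $B$, define
$$\mathcal M_T(c^\nu)=e^{-N\sum\nu_w}\sum_{l\ge0}\frac{N^l}{l!}\sum_{w_1,\dots,w_l}\nu_{w_1}\cdots\nu_{w_l}\,\mathbb E\exp\Big(TN\sum_ww\nu_w\,\mathbb EB-T\sum_{j\le l}w_jB_j\Big).$$
The matrix exponentials have norm at most $\exp(TN\gamma\sum w|\nu_w|)$. So the series is entire in $\nu$ and weakly continuous in the law of $B$. It equals $\mathbb Ee^{-TY_\nu}$ when $\nu\ge0$.

By weak continuity, it suffices to prove (4.3) for $c^\nu$ when $B$ is uniform on a list $B_1,\dots,B_\ell$ and $v=\|N\mathbb EB\|$. Repeating the list makes $\epsilon=N/\ell$ arbitrarily small without changing the law. For $\nu\ge0$, we have $Y_\nu=\sum_jZ_jB_j$, where the $Z_j$ are independent with Laplace transform
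$$f(x)=\exp\Big(\epsilon\sum_w\nu_w(e^{-wx}-1+wx)\Big).$$
They have all exponential moments, so $\mathcal M_T(c^\nu)=\langle\mathcal W_T,f^{\otimes\ell}\rangle$. Both sides are entire in $\nu$, so this identity also holds for complex $\nu$.

We have $f(0)=1$ and $f'(0)=0$. The solution of the Volterra equation $m=f''-m*f'$ therefore satisfies $f'=m*f$. On $[0,\gamma T]$ we have $f'=O(\epsilon)$ and $f''=\epsilon c^\nu+O(\epsilon^2)$, and hence $m=\epsilon c^\nu+O(\epsilon^2)$. Since $\|\sum_jB_j\|=v/\epsilon$, Lemma 4.1 gives (4.3) as $\epsilon\to0$.

By the Weierstrass theorem, these $c^\nu$ form a dense subspace of $L^1(0,\gamma T)$. On it, $\mathcal M_T$ is entire along complex lines and bounded on bounded sets. Cauchy's estimate makes it Lipschitz on bounded sets. Its continuous extension to $L^1$ satisfies (4.3) and is entire along lines, hence holomorphic. The identity for infinitely supported $\nu\ge0$ follows by truncation and bounded convergence. ∎

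## 5. Consequences for the iterated bootstrap

### 5.1. Convergence for arbitrary distributions

**Assumptions.** In Sections 5.1 and 5.2 we fix $0<\sigma<1$ and $\gamma>0$, and assume
$$\|\Sigma\|\le\sigma,\qquad A\preceq\gamma N(I+\Sigma)\ \text{ almost surely}.\tag{5.1}$$
Positive constants $c,C$ may change from line to line. They never depend on $d,N,k,T$ or the law of $A$.

Put $Q=(I+\Sigma)^{-1/2}$. We apply Theorem 4.2 with $B=QAQ/N$ and $v=\sigma/(1+\sigma)$, and write $a_T(\tau)=\mathcal M_T(c_\tau)$. For $\nu_w=\mathbb P(W_t=w)$, we have $Q(I+M_t)Q=I+Y_\nu$ and $c^\nu=c_t$. Thus
$$\mathbb E(I+M_t)^{-1}=Q\Big(\int_0^\infty e^{-T}a_T(t)\,dT\Big)Q\qquad(t=1,2,\dots).$$
At $t=0$ the right side equals $F(X^0)$, because $a_T(0)=I$.

Given weights $\omega_1,\dots,\omega_n$, let $\mathcal R[a]=a(0)-\sum_t\omega_ta(t)$. Lemma 2.1 gives
$$\Big\|\sum_t\omega_t\mathbb EF(X^t)-F(X^0)\Big\|\le\int_0^\infty e^{-T}\|\mathcal R[a_T]\|\,dT+\frac1{\sqrt N}\sum_tt|\omega_t|.\tag{5.2}$$

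**A sector wider than a half-plane.** Because $\sigma<1$, we can fix
$$\pi/2<\theta<\pi-2\arctan\sqrt\sigma .$$
Then $K:=\sec^2(\theta/2)$ satisfies $2<K<1+1/\sigma$, and so $\beta:=Kv/\gamma<1/\gamma$. Define
$$\Omega_r=\{|\arg\tau|\le\theta\}\cup\{|\tau|\le r\}.$$

**Lemma 5.1.** *For $r\le\frac12e^{-\gamma T}$, the function $a_T$ is holomorphic near $\Omega_r$ and bounded on $\Omega_r$. There it satisfies $\|a_T(\tau)\|\le C\max(1,|\tau|e^{\gamma T})^\beta$.*

*Proof.* Holomorphy follows from Lemma 3.2. Let $x\le\gamma T$. On the disc, (3.3) gives $\int_0^x|c_\tau|\le16|\tau|e^x$, so the double integral in (4.3) is at most $8$. On the sector we have $|1+\tau z|\ge\sin\theta$, so $\int_0^x|c_\tau|\le\min(K,C|\tau|e^x)$. The double integral is then at most $K\gamma T$, and also at most $C+K\log_+(|\tau|e^{\gamma T})$. ∎

**The extrapolation error as a contour integral.** We use the method of Nörlund and Rice [7]. Let $\Pi$ be holomorphic near $\Omega_r$, with $\Pi(0)=1$, with simple zeros at $1,\dots,n$ and no others, and growing at least like a positive power of $|\tau|$. Take $\omega_t=-1/(t\Pi'(t))$. For bounded holomorphic $a$, the residue theorem gives
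$$\mathcal R[a]=\frac1{2\pi i}\int_{\partial\Omega_r}\frac{a(\tau)}{\tau\,\Pi(\tau)}\,d\tau.\tag{5.3}$$
The weights in (2.1) arise from $\Pi_n(\tau)=\prod_{t\le n}(1-\tau/t)$.

For $z_1\ge\dots\ge z_n\ge0$ and an integer $1\le M\le n$, we have
$$\prod_{t\le n}(1+z_t)\ge\Big(1+\frac1M\sum_{t=M}^nz_t\Big)^M.\tag{5.4}$$
Indeed, the sum over each residue class modulo $M$ is at least $z_M+z_{2M}+\cdots$, which is at least $M^{-1}\sum_{t\ge M}z_t$. On $\partial\Omega_r$ we have $\operatorname{Re}\tau\le-|\tau||\cos\theta|$. So for fixed $M$ and $n\ge M^2$,
$$|\Pi_n(\tau)|\ge c\,(1+|\tau|\log n)^M\qquad(\tau\in\partial\Omega_r).\tag{5.5}$$

**Theorem 5.2.** *Under (5.1), there is a constant $C=C(\sigma,\gamma)$ such that for all $d$, $N$ and $k\ge2$,*
$$\big\|\mathbb E[\mathcal B^kF](X^1)-F(X^0)\big\|\le C(\log k)^{-1/\gamma}+(k+1)2^kN^{-1/2}.$$

*Proof.* Fix an integer $M>1/\gamma$. Since $\|F\|\le1$, we may assume $n\ge M^2$. Apply (5.3) with $r=\frac12e^{-\gamma T}$, and put $z=e^{-\gamma T}\log n$. By Lemma 5.1 and (5.5), the arc and the two rays contribute
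$$\|\mathcal R[a_T]\|\le C(1+z)^{-M}+C\int_{1/2}^\infty\frac{u^{\beta-1}\,du}{(1+zu)^M}\le C\min(z^{-\beta},z^{-M}).$$
After changing variables from $T$ to $z$, the integral in (5.2) is at most
$$C(\log n)^{-1/\gamma}\int_0^\infty z^{1/\gamma-1}\min(z^{-\beta},z^{-M})\,dz .$$
This integral is finite because $\beta<1/\gamma<M$. Finally, $\sum_tt\binom nt=(k+1)2^k$. ∎

### 5.2. The nonstationary bootstrap

**Step sizes and weights.** Schäfer [16] introduces step sizes $\eta_i$ that turn the bias into $\prod_i(\mathrm{Id}-\eta_i\mathcal S)(\mathcal SF-F)$. Any real weights with sum one correspond to such step sizes, possibly in complex conjugate pairs, through
$$1-\sum_t\omega_tz^t=(1-z)\prod_{i\le k}(1-\eta_iz).$$
The step sizes of [16] tend to one as $N\to\infty$, so they leave the limiting bias unchanged. Lemma 5.1 suggests a different choice, which uses the full width of the sector.

**Theorem 5.3.** *Let $0<\kappa<1-\frac4\pi\arctan\sqrt\sigma$. For every $k\ge1$ there are real weights $\omega_1,\dots,\omega_{k+1}$ with sum one, depending only on $k,\kappa,\sigma$, such that under (5.1)*
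$$\Big\|\sum_t\omega_t\mathbb EF(X^t)-F(X^0)\Big\|\le Ck^{-\kappa/\gamma}+C^kN^{-1/2},\qquad C=C(\sigma,\gamma,\kappa).$$

*Proof.* It suffices to treat large $n$. By the assumption on $\kappa$, we can choose $\theta$ as above and $\lambda\in(0,1)$ such that $\lambda\theta>\pi/2$ and $\delta:=1-\lambda(1+\kappa)>0$. Set
$$\epsilon=n^{-\kappa},\qquad\zeta(\tau)=(\tau+\epsilon)^\lambda-\epsilon^\lambda,\qquad\Pi(\tau)=\prod_{t\le n}\Big(1-\frac{\zeta(\tau)}{\zeta(t)}\Big).$$
Since $\zeta$ is injective on $\mathbb C\setminus(-\infty,-\epsilon]$, formula (5.3) applies for $r\le\epsilon/2$. The weights are
$$\omega_t=\frac{\zeta(t)}{t\zeta'(t)}\prod_{j\ne t}\frac{\zeta(j)}{\zeta(j)-\zeta(t)}.$$
On $[1,n]$ we have $0<\zeta(t)\le t^\lambda$ and $\zeta'\ge\lambda(2n)^{\lambda-1}$. Therefore
$$|\omega_t|\le\frac{(2n/\lambda)^n}{(t-1)!\,(n-t)!}\le C^n,$$
which bounds the last term of (5.2).

Next, write $\zeta(\tau)=\lambda\int_0^1\tau(\epsilon+u\tau)^{\lambda-1}du$. On the upper half of $\partial\Omega_r$, the integrand has argument in $[\lambda\theta,\pi]$ and modulus at least $|\tau|(\epsilon+|\tau|)^{\lambda-1}$. The lower half is symmetric. With $z=|\tau|/\epsilon$, it follows that $-\operatorname{Re}\zeta(\tau)\ge c\,\epsilon^\lambda\min(z,z^\lambda)$. By (5.4),
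$$|\Pi(\tau)|\ge c\big(1+n^\delta\min(z,z^\lambda)\big)^M\qquad(\tau\in\partial\Omega_r).$$

Fix $M$ with $\lambda M>\beta$ and $\delta M\ge\kappa/\gamma$, and take $r=\frac12\min(\epsilon,e^{-\gamma T})$. If $\epsilon e^{\gamma T}\le1$, then $z\ge1/2$ on the contour, and Lemma 5.1 gives
$$\|\mathcal R[a_T]\|\le Cn^{-\delta M}\le C\epsilon^{1/\gamma}.$$
Otherwise $\|a_T\|\le C(z\epsilon e^{\gamma T})^\beta$ on the contour, and so $\|\mathcal R[a_T]\|\le C(\epsilon e^{\gamma T})^\beta$. Since $\beta<1/\gamma$, the integral in (5.2) is at most $C\epsilon^{1/\gamma}$.

The same estimate for $a\equiv1$ gives $\sum_t\omega_t=1+O(\epsilon^{1/\gamma})$. Dividing the weights by their sum therefore preserves the bound. ∎

**Consistency from one chain.** For rank-one samples, neither the sampling error nor the Monte Carlo error obstructs these results.

**Corollary 5.4.** *Assume (5.1), that $A$ has rank at most one, and that $d/N$ is bounded below. Compute $\sum_t\omega_t\bar F(X^t)$ from a single chain of resamples, with $k=\lfloor c\log N\rfloor$ and $c>0$ small enough. Its mean absolute error for $\bar F(X^0)$ is $O((\log\log N)^{-1/\gamma})$ with the weights of (2.1). It is $O((\log N)^{-\kappa/\gamma})$ with those of Theorem 5.3.*

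*Proof.* By Lemma 2.1, the estimator deviates from its mean by at most $C^kN^{-1/2}$ in expectation. Choose $c$ so that $C^k\le N^{1/4}$, and apply Theorems 5.2 and 5.3. ∎

### 5.3. The exact rate for sample covariance matrices

**The proportional limit.** Let $A=\Sigma^{1/2}zz^T\Sigma^{1/2}$, where $z$ has independent standard Gaussian entries or independent random signs. Suppose that $d/N\to\phi\in(0,\infty)$, that $\|\Sigma\|\le\sigma$, and that the spectral distribution of $\Sigma$ converges to $\mu\ne\delta_0$.

The limit theorem for separable covariance matrices [15, 20] states that $d^{-1}\operatorname{tr}(I+M_t')^{-1}$ converges in probability to
$$a(t)=\int\frac{\mu(d\lambda)}{1+b\lambda},$$
where $b$ is the unique positive solution of
$$b=\mathbb E\frac{W_t}{1+q(b)W_t},\qquad q(b)=\phi\int\frac{\lambda\,\mu(d\lambda)}{1+b\lambda}.\tag{5.6}$$
Unbounded weights reduce to bounded ones by truncation and interlacing. Put $a(0)=\int(1+\lambda)^{-1}\mu(d\lambda)$. By Lemma 2.1, the bias of $\mathcal B^k\bar F$ converges as $N\to\infty$ to
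$$\Delta_k=\sum_{t=1}^n(-1)^{t+1}\binom nta(t)-a(0).$$

**Theorem 5.5.** *Let $\sigma<1$ and $s=1/q(1)=\lim N/d_{\mathrm{eff}}$. As $k\to\infty$,*
$$\Delta_k\sim\Gamma(1+s)\Big(\frac{c_*}{\log k}\Big)^{s}\int\frac{\lambda\,\mu(d\lambda)}{(1+\lambda)^2}.$$

For random signs and diagonal $\Sigma$, condition (5.1) holds with $\gamma=d_{\mathrm{eff}}/N$. The exponent in Theorem 5.2 is therefore optimal for every $\sigma$ and $\gamma$.

*Proof.* *Continuation to the sector.* Write $p=1/q(b)$. Since $\mathbb EW_t=1$, equation (5.6) reads $b=H_t(b)$, where
$$H_\tau(b)=1-\int_0^\infty e^{-px}c_\tau(x)\,dx .$$
Take $\theta$ and $K$ as in Section 5.1, and fix $K<K'<1+1/\sigma$. On the disc $|b-1|\le K'$ we have $\operatorname{Re}(1+b\lambda)\ge c>0$ for $0\le\lambda\le\sigma$, and hence $\operatorname{Re}p>0$. For $|\arg\tau|\le\theta$, Lemma 3.2 gives $|H_\tau(b)-1|\le K$.

By Rouché's theorem, $b=H_\tau(b)$ has exactly one root $b(\tau)$ in the disc, and it is simple. So $b(\tau)$ is holomorphic. At positive integers it is the solution of (5.6), which lies in $(0,1]$. Thus $a(\tau)=\int(1+b(\tau)\lambda)^{-1}\mu(d\lambda)$ is a bounded holomorphic continuation of $a(t)$.

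*Continuation to a slit disc.* Integrating by parts twice and using (3.1), with $y=\alpha(x)$, gives
$$H_\tau(b)=1-p^2\int_0^\infty e^{-px}\big[\log(1+\tau/y)+\chi(y+\tau)-\chi(y)\big]dx.\tag{5.7}$$
Fix $0<\delta<\min(1,s)$ and a small closed disc $D$ about $b=1$ on which $\operatorname{Re}p>\delta$. For $|\tau|\le1/2$, the terms with $\chi$ contribute $O(|\tau|)$. By (3.2), the logarithm contributes at most
$$C\int_0^\infty y^{\delta-1}|\log(1+\tau/y)|\,dy\le C|\tau|^\delta,$$
uniformly in $\arg\tau\in[-\pi,\pi]$. The logarithmic singularities are uniformly integrable, so $H_\tau$ is continuous up to both sides of the negative axis.

Rouché's theorem on $D$ now extends $b$ and $a$ to a slit disc $\{|\tau|\le r_0\}\setminus[-r_0,0]$, continuously up to both sides of the slit. There we have $b(\tau)=1+O(|\tau|^\delta)$ and $a(\bar\tau)=\overline{a(\tau)}$.

*The jump across the slit.* At $\tau=-r+i0$, the bracket in (5.7) has imaginary part $\pi$ for $x>\psi(r)$, and zero otherwise. Hence
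$$b=1-R_r(b)-i\pi p\,e^{-p\psi(r)},$$
where $R_r$ is holomorphic on $D$, real for real $b$, and $O(r^\delta)$. Cauchy's estimate gives $|\operatorname{Im}R_r(b)|\le Cr^\delta|\operatorname{Im}b|$ at the root. Moreover, $p=s+O(r^\delta)$ and $\psi(r)=-\log(c_*r)+O(r)$. It follows that $\operatorname{Im}b\sim-\pi s(c_*r)^s$ as $r\to0$. Therefore
$$\operatorname{Im}a(-r+i0)\sim\pi s(c_*r)^s\int\frac{\lambda\,\mu(d\lambda)}{(1+\lambda)^2}.\tag{5.8}$$

*The contour integral.* Integrate $(a(\tau)-a(0))/(\tau\Pi_n(\tau))$ around the boundary of $\Omega_{r_0}\setminus[-r_0,0]$. The origin contributes nothing because $a(\tau)-a(0)=O(|\tau|^\delta)$. The residues sum to $-\Delta_k$. Bounding the integral over $\partial\Omega_{r_0}$ by (5.5), with $M>s$, we obtain
$$\Delta_k=\frac1\pi\int_0^{r_0}\frac{\operatorname{Im}a(-r+i0)}{r\,\Pi_n(-r)}\,dr+O\big((\log n)^{-M}\big).$$
Here $\Pi_n(-r)=n^re^{O(r)}$, uniformly in $n$. Substitute $r=u/\log n$. The claim follows from (5.8) and dominated convergence. ∎

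### 5.4. Divergence under weak regularization

For large $\sigma$, the continuation $a(\tau)$ acquires branch points in the right half-plane. They prevent the extrapolation from converging.

**Theorem 5.6.** *In the model of Section 5.3, let $\Sigma=\sigma I$. Fix $\phi>0$ and $0\le\vartheta<\alpha(\phi)$. For every sufficiently large $\sigma$,*
$$\limsup_{k\to\infty}k^{-\vartheta}|\Delta_k|=\infty .$$

*Proof.* *The real branch.* Define
$$h(\tau,p)=\int_0^\infty e^{-px}g_\tau'(x)\,dx=-\int_0^\infty e^{-p\psi(y)}\psi'(y+\tau)\,dy .$$
By (3.1), $h$ is holomorphic for $\operatorname{Re}\tau>0$ and $\operatorname{Re}p>-1$. It satisfies $h(\tau,0)=\psi(\tau)$, and $|h|\le\psi(\operatorname{Re}\tau)$ when $\operatorname{Re}p\ge0$. With $p=1/q$, equation (5.6) becomes
$$h(\tau,p)+\frac1{\sigma p}=\phi,\qquad a=\frac1{\phi\sigma p}.\tag{5.9}$$
For real $\tau>0$, the left side of the first equation decreases from $\infty$ to $0$ in $p>0$, with negative derivative. So (5.9) defines a real-analytic function $a(\tau)$ on $(0,\infty)$.

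Choose $R$ with $\psi(R)<\phi/2$. Apply Rouché's theorem to the equation $a=1-h(\tau,1/(\phi\sigma a))/\phi$ on $|a-1|\le1/2$. It extends $a$ to a bounded holomorphic function on $\operatorname{Re}\tau>R$.

*A branch point.* Put $\tau_*=\alpha(\phi)$ and $\epsilon=\sigma^{-1/2}$, and substitute $\tau=\tau_*+\epsilon z$, $p=\epsilon w$. Equation (5.9) becomes
$$1+w\,\frac{h(\tau_*+\epsilon z,\epsilon w)-\phi}{\epsilon}=0 .$$
As $\epsilon\to0$, the left side converges locally uniformly to $1-w(C_1z+C_2w)$, where $C_1=-\psi'(\tau_*)>0$ and $C_2=-\partial_ph(\tau_*,0)>0$.

Fix a loop based at $z=0$ that avoids the two zeros of the discriminant $C_1^2z^2+4C_2$ and winds once around exactly one of them. Along it, the roots of the limiting quadratic are simple and nonzero, and $C_2^{-1/2}$ is carried to $-C_2^{-1/2}$. By the implicit function theorem and compactness, for small $\epsilon$ the positive root of the exact equation also continues along the loop and ends near $-C_2^{-1/2}$. Hence, for large $\sigma$, the real branch $a$ has no holomorphic extension to $\operatorname{Re}\tau>\vartheta$.

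*The Newton series.* Suppose that $\Delta_k=O(k^\vartheta)$. Since $\binom\tau l=O(l^{-1-\operatorname{Re}\tau})$ locally uniformly, the series
$$\tilde a(\tau)=a(0)-\sum_{l\ge1}(-1)^l\binom\tau l\Delta_{l-1}$$
is holomorphic on $\operatorname{Re}\tau>\vartheta$. By binomial inversion, it agrees with $a$ at the integers there.

Fix an integer $j>\max(\vartheta+1,R)$. For $l\ge j$ and $\operatorname{Re}\tau\ge j$,
$$\binom\tau l=\binom\tau j\binom{\tau-j}{l-j}\Big/\binom lj,\qquad\Big|\binom{\tau-j}{l-j}\Big|\le2^{\operatorname{Re}\tau}e^{\pi|\operatorname{Im}\tau|/2}.$$
The inequality is Cauchy's estimate for $(1+z)^{\tau-j}$ on the unit disc. Thus
$$|\tilde a(\tau)-a(\tau)|\le C|\tau|^j2^{\operatorname{Re}\tau}e^{\pi|\operatorname{Im}\tau|/2}\qquad(\operatorname{Re}\tau\ge j).$$
Carlson's theorem [2, Section 9.2] states that a function of exponential type on this half-plane, of type less than $\pi$ on its boundary, is zero if it vanishes at the integers. So $\tilde a=a$ there, and by real analyticity on all of $(\vartheta,\infty)$. This is the extension that we excluded. ∎

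## 6. Comparison, conclusion, and outlook

**Comparison to earlier bounds for the iterated bootstrap.** The matrix example of [16] bounds $\|A\|$ by $\sigma<1$ almost surely. Theorem 5.2 imposes this bound only on the mean, and allows individual samples that are larger by a factor of order $N$. The bounds of [12, 14] use Gaussian structure and do not tend to zero with $N$ when their dimension parameter is proportional to $N$. Where these earlier results apply, they give much faster rates. Theorem 5.5 shows that the slow rate found here belongs to the iteration itself.

**Comparison to structured estimators.** Methods that exploit the form of $F$ can converge faster. Examples are the product form of the Neumann series noted in [16] and moment estimators [13]. The bootstrap only evaluates $F$ on resampled data. Our results concern what this access achieves. In particular, they show that the failure of a single bootstrap in high dimension [3, 6] need not persist under iteration.

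**Conclusion and outlook.** In the proportional regime, the iterated bootstrap removes inversion bias when the regularization exceeds $\|\Sigma\|$, at a rate set by the leverage. Under weak regularization it can diverge. Our finite sample bounds are informative only for $k=O(\log N)$, and Theorems 5.5 and 5.6 take $N\to\infty$ before $k\to\infty$. We have not determined the largest admissible $\sigma$, or whether the exponent in Theorem 5.3 is optimal. Since Theorem 4.2 concerns matrix exponentials, other Laplace transforms of the spectrum, such as the log-determinant, are natural next targets.
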